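# From $K/2$ to $O(\log^5K)$: Degrees of Freedom of Fully Connected Gaussian Interference Channels with Unknown Real-Valued Clock Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a band-limited Gaussian interference channel with $K$ transmitter-receiver (Tx-Rx) pairs, stochastic data arrival and no common clock. The gains are constant, nonzero and known exactly at all nodes. Each Tx starts at an arbitrary time, which the receivers know and the transmitters do not. Each packet is decoded from a window of outputs of arbitrary but fixed length. If the starting times are multiples of the symbol period, known alignment codes give $K/2$ degrees of freedom for almost all gains. It is shown that if they are arbitrary real numbers, no code gives more than $O(\log^5K)$ degrees of freedom, whatever the gains. The converse holds at finite power. It shows that Gaussian codebooks, immediate transmission and treating interference as noise achieve the average rate per user to within $O\big(K^{-1}\log^5K\,\log P+\log K\,\log(K\Delta)\big)$, where all interference-to-noise ratios lie in $[P/\Delta,P]$ and $P\ge1$. The proof rests on two dimension-free inequalities for Fisher information. The implied constants are absolute but large, and the exact number of degrees of freedom remains open.

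## I. Introduction

### A. Summary of prior art

Transmitters in an ad hoc network seldom start together. In the multiple access channel, small frame offsets cost nothing [2], and arbitrary ones only remove time sharing [3]. For two interfering users, [4] gives a multi-letter capacity formula under frame asynchrony, and [5] bounds the loss in the Gaussian case. Moshksar [1] adds stochastic data arrival to the two-user Gaussian interference channel (GIC). There, each Tx sends a Gaussian codeword as soon as its buffer fills, and each Rx learns the timing of the bursts and treats interference as noise. That work derives achievable regions and keeps the users symbol-synchronous.

With more users, the main alternative to treating interference as noise is to align it. A fully connected $K$-user GIC has at most $K/2$ degrees of freedom (DoF) [6]. This number is attained for varying gains [7] and for almost all constant gains [8]–[11]. In the symmetric channel, each user keeps the generalized DoF of the two-user channel, except at one singular point [12].

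Earlier work suggests that alignment tolerates poor timing. The codes for constant gains have i.i.d. symbols, so integer offsets do not affect them. Delays known to the transmitters can be used to build alignment [13], and Torbatian, Najafi and Damen [14] obtain $K/2$ DoF in this way without symbol synchrony. Alignment also survives when the transmitters only know that the gains lie in a generic finite set [15], [16].

The closest converses are those of Davoodi and Jafar [17], [18]. They assume that the gains at different times have a bounded joint density, so the uncertainty grows with the block length. Unknown clock offsets are much milder. They are $K$ real numbers which never change, and the gains remain exactly known.

### B. Contributions

We take the model of [1] with $K$ users and allow the starting times to be real. For fully connected channels, offsets unknown to the transmitters and a bounded decoding window, we show the following.

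1. The DoF are $O(\log^5K)$ for every choice of gains. With integer offsets they are $K/2$ for almost every choice. Hence the linear growth promised by alignment depends on symbol synchronization.
2. The strategy of [1] achieves the average rate per user to within an explicit gap, however strong the interference is. In the symmetric channel, it is optimal in generalized DoF per user as $K\to\infty$.

The converse allows codewords of any length and structure. Its idea is as follows. Moving a clock by a small amount $\eta$ changes the interference by about $\eta$ times the derivative of that user's signal. Since $\eta$ can be arbitrarily small, this copies the signal to every lower power level. If a new group of interferers adds little entropy at both clock settings, the interference must already fill the levels reached by these copies. Each group therefore either adds much entropy or finds little room left. After $O(\log K)$ groups, almost no room remains for the desired signal.

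The notion of a sum that fills a range of scales is taken from Hochman's inverse theorem [19], which concerns a fixed dimension and is not used here. Proposition 4 uses an orthogonal decomposition of the score, as in [21], and the extraction of a first Hermite coefficient, in the spirit of Pisier [22]. Proposition 5 combines the score identity behind Stam's inequality [20] with the Gaussian rotation of Maurey and Pisier [23].

### C. Notation

Logarithms are natural, $\imath=\sqrt{-1}$, and $c$ denotes absolute constants. We identify $\mathbb C^n$ with $\mathbb R^{2n}$. A *level* is a vector $g\in\mathbb R^n$. Inequalities, minima $g\wedge g'$ and the addition of a scalar act entrywise. By $Z_g$ we denote a fresh centred Gaussian vector whose real components are independent, with variance $e^{g_k}$ in the $k$th complex coordinate.

The *score* of $V$ given side information $\Omega$ is the gradient of its conditional log-density. Its second moment matrix, averaged over $\Omega$, is the Fisher matrix $J(V|\Omega)$. We write $J_k$ for the mean of the two diagonal entries of coordinate $k$. If $Z$ is standard Gaussian and independent of $(V,\Omega)$, the score of $V+Z$ is $-\mathbb E[Z|V+Z,\Omega]$. We use the de Bruijn and I-MMSE identities [20], [24], [25]:

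$$\frac{\partial}{\partial g_k}h(V+Z_g|\Omega)=e^{g_k}J_k(V+Z_g|\Omega)\in[0,1],\tag{1}$$

$$\frac{\partial}{\partial g_k}I(V;V+Z_g|\Omega)=-\tfrac12e^{-g_k}\,\mathbb E\big|V_k-\mathbb E[V_k|V+Z_g,\Omega]\big|^2.\tag{2}$$

All scores below belong to bounded vectors plus independent Gaussian noise. They have linear growth and bounded derivatives, which justifies differentiating under expectations and integrating by parts.

## II. System Model

### A. Signalling and channel model

In a session of $T$ slots, Tx $i$ sends

$$x_i(t)=\sum_{u=1}^Tx_{i,u}\,\mathrm{sinc}(t-u),\qquad \sum_{u=1}^Tx_{i,u}^2\le PT,$$

where $x_{i,u}\in\mathbb R$ and $\mathrm{sinc}(t)=\sin(\pi t)/(\pi t)$. Its clock has offset $\nu_i$. After low-pass filtering and sampling, Rx $j$ observes

$$y_{j,t}=\sum_{i=1}^Kh_{ji}\,x_i(t-\nu_i)+z_{j,t},\qquad t\in\mathbb Z,\tag{3}$$

with i.i.d. standard Gaussian noise. The gains are real, nonzero and known to all nodes. By rescaling $P$, we may assume that for some $\Delta\ge1$,

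$$1/\Delta\le h_{ji}^2\le1\qquad(i\ne j).\tag{4}$$

The direct gains may have any size.

### B. Data arrival

In each of its slots, Tx $i$ independently receives a packet of $b_i$ uniform bits with probability $q_i$. The arrival rate is $\lambda_i=b_iq_i\log2$. The symbols of Tx $i$ are a function of its arrival times, its packets and a random seed that selects its codebooks. These data are independent across users. The converse does not require this function to be causal.

### C. Tx-Tx asynchrony

The encoders do not depend on $\nu=(\nu_1,\dots,\nu_K)$. The receivers know $\nu$, all arrival times and all seeds. A scheme has *window* $D$ if Rx $j$ decodes the packet of slot $u$ from the outputs $y_{j,t}$ with $|t-u-\nu_j|\le D$.

Let $\mathcal N$ be $\mathbb Z$ or $\mathbb R$. The arrival rates are *supportable under $\mathcal N$* if for every $\epsilon>0$ there is a $D$ with the following property. For all large $T$, some scheme with window $D$ loses at most $\epsilon T$ packets in expectation, at every receiver and for every $\nu\in\mathcal N^K$. Let $C_{\mathcal N}(P)$ be the supremum of $\sum_j\lambda_j$ over supportable rates, and put

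$$\mathrm{DoF}(\mathcal N)=\limsup_{P\to\infty}\frac{C_{\mathcal N}(P)}{\frac12\log P}.$$

**Remark.** The window may depend on $\epsilon$, $P$ and the gains. It is only required not to grow with the session. Thus the offsets may exceed the code length, as in the total asynchrony of [3]. The case $\mathcal N=\mathbb Z$ is the symbol-synchronous setting of [1].

## III. Achievability Results and the Converse

The first statement adapts known codes to the model.

**Proposition 1.** *(a) For Lebesgue almost all gains, $\mathrm{DoF}(\mathbb Z)=K/2$.*

*(b) Under $\mathbb R$, Gaussian codebooks with immediate transmission support all rates with*
$$\lambda_j<\tfrac12\log\Big(1+\frac{h_{jj}^2P}{1+P\sum_{i\ne j}h_{ji}^2}\Big),\qquad 1\le j\le K.$$

*Proof.* See Appendix A. ∎

The main result is the following converse.

**Theorem 1.** *There is an absolute constant $c$ such that, for $K\ge2$, $P\ge1$ and gains satisfying (4),*

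$$\frac{C_{\mathbb R}(P)}K\le\frac1K\sum_{j=1}^K\tfrac12\log(1+h_{jj}^2)+c\,\frac{\log^5K}K\log P+c\log K\,\log(K\Delta).\tag{5}$$

The proof occupies Sections IV and V. For $P\ge1$, the bound in Proposition 1(b) is at least $\frac12\log(1+h_{jj}^2)-\frac12\log K$. So that scheme achieves (5) up to the last two terms, with a larger $c$.

**Corollary 1.** *For all nonzero gains, $1\le\mathrm{DoF}(\mathbb R)\le2c\log^5K$.*

*Proof.* Let $P\to\infty$ in (5). For the lower bound, let one user transmit alone. ∎

**Corollary 2.** *Consider the symmetric channel with $\mathrm{INR}=\mathrm{SNR}^\alpha$, $\alpha>0$, under real offsets. Its generalized DoF per user, $d(\alpha)=\limsup_{\mathrm{SNR}\to\infty}C_{\mathbb R}/(\frac K2\log\mathrm{SNR})$, satisfy*
$$(1-\alpha)^+\le d(\alpha)\le(1-\alpha)^++2c\,\alpha\,\frac{\log^5K}{K}.$$

*Proof.* Take $P=\mathrm{INR}$, $\Delta=1$ and $h_{jj}^2=\mathrm{SNR}^{1-\alpha}$ in Proposition 1(b) and Theorem 1. ∎

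With a common clock, $d(\alpha)\ge1/2$ for all $\alpha\ne1$, and $d(\alpha)=1$ for $\alpha\ge2$, for every $K$ [12]. Under real offsets, even very strong interference drives $d(\alpha)$ to zero as $K$ grows.

**Remark.** Theorem 1 also holds if each link has a further fixed delay, as in [13], [14]. The offsets seen by any one receiver still range over $\mathbb R^K$, and this is all that the proof uses.

## IV. Reduction to a Cyclic Channel

Let $T=2n+1$ and $\omega_k=2\pi k/T\in(0,\pi)$ for $1\le k\le n$. Define the delay operator $\mathsf U_\tau=\mathrm{diag}(e^{-\imath\omega_k\tau})$ on $\mathbb C^n$. The *cyclic channel* is

$$Y_j=\sum_{i=1}^Kh_{ji}\mathsf U_{\tau_i}X_i+Z_0,\tag{6}$$

where the inputs $X_i\in\mathbb C^n$ are independent with $|X_i|^2\le6nP$. The offsets $\tau_i$ are uniform modulo $T$, and independent of each other and of the inputs.

**Proposition 2.** *Suppose that $\sum_jI(X_j;Y_j|\tau)\le2nC$ for every $n$ and all such inputs. Then $C_{\mathbb R}(P)\le C$.*

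*Proof.* See Appendix B. ∎

It therefore suffices to prove the next statement, which involves no coding.

**Theorem 2.** *Under the assumptions of Theorem 1, for every $n$ and all inputs of (6), the quantity $\frac1{2nK}\sum_jI(X_j;Y_j|\tau)$ is at most the right side of (5).*

## V. Saturation of the Interference

Fix $n$ and the inputs, and set

$$L=\log(6P),\quad\Lambda=\lceil\log_2K\rceil+3,\quad M=52\Lambda,\quad\theta=\frac{2\cdot10^7M\Lambda^4}K,\quad\ell_0=\frac LK+\log K+4.$$

### A. Signal levels

We first reveal to the receivers a coarse version of each input. Let $g^*$ minimize

$$\frac1K\sum_iI(X_i;X_i+Z_g)+\theta\sum_kg_k\qquad\text{over }g\in[0,L]^n,$$

and put $O_i=X_i+Z_{g^*}$ and $O=(O_1,\dots,O_K)$. At the constant level $g=L$, each mutual information is at most $n$. Hence

$$\frac1K\sum_iI(X_i;O_i)\le n(1+\theta L).\tag{7}$$

Let $\mathcal I(g)=\frac1K\sum_iI(X_i;X_i+Z_g|O_i)$. The pair $(O_i,X_i+Z_g)$ contains an observation of $X_i$ at level $g\wedge g^*$. So the minimality of $g^*$ gives

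$$\mathcal I(g)\ge\theta\,\mathrm{vol}(g\wedge g^*)\quad(g\ge0),\qquad\text{where }\mathrm{vol}(f):=\sum_k(g_k^*-f_k).\tag{8}$$

In words, the top part of the inputs is cheap to reveal, and what remains carries information at density at least $\theta$. Define the normalized estimation errors

$$\mu_{i,k}(g)=\tfrac12e^{-g_k}\,\mathbb E\big|X_{i,k}-\mathbb E[X_{i,k}|O_i,X_i+Z_g]\big|^2\le\min\{1,e^{g_k^*-g_k}\}.\tag{9}$$

Clock movements will have size proportional to $e^{-s/2}$, where $s\ge0$ has the density

$$w(s)=\frac1\Lambda\sum_{q=0}^{\Lambda-1}\frac1{2^q\ell_0}\exp\Big(-\frac s{2^q\ell_0}\Big).$$

Given a level $g$ and a depth $y\ge0$, put

$$c_{i,k}(y)=\int_0^\infty\mu_{i,k}(g+z)\,w(y+z)\,dz\in[0,1].$$

This measures how much of user $i$ such a movement copies to depth $y$ below $g$ at frequency $k$.

**Proposition 3.** *Let $0\le f\le g^*$ and $\ell_k=g_k^*-f_k+\ell_0$. There is a level $g\ge f$ such that, with $f'=g\wedge g^*$:*

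*(a) $\mathrm{vol}(f')\le\frac12\mathrm{vol}(f)+\frac12n\ell_0$ and $g\le f'+\log K$;*

*(b) if $g_k>f_k$ and $0\le y\le\ell_k$, then $\sum_{i=1}^Kc_{i,k}(y)\ge K\theta/(44\Lambda)$.*

*Proof.* See Appendix C. ∎

We call $f$ the *floor*, $f'$ the *next floor*, and $k$ *active* if $g_k>f_k$. None of these objects depends on the receiver.

### B. Moving the clocks

Fix Rx $j$ and write $h_i=h_{ji}$. Fix a floor $f$, with $g$ and $f'$ as in Proposition 3, and a group $\mathcal G$ of users other than $j$. For $i\in\mathcal G$, independently draw $s_i$ with density $w$ and a uniform sign $\varepsilon_i$. Put

$$\kappa=\frac1{\pi\sqrt{K\Delta}},\qquad\eta_i=\frac{\varepsilon_i\kappa e^{-s_i/2}}{2h_i},\qquad A^\pm=\sum_{i\in\mathcal G}h_i\mathsf U_{\tau_i\pm\eta_i}X_i.$$

Each of the families $(\tau_i+\eta_i)$ and $(\tau_i-\eta_i)$ is again i.i.d. uniform. So both $A^+$ and $A^-$ are distributed as the actual interference from $\mathcal G$. Their difference $S=A^+-A^-$ has coordinates

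$$S_k=\kappa\omega_k\sum_{i\in\mathcal G}\varepsilon_ie^{-s_i/2}\gamma_{i,k}\,(-\imath\,\mathsf U_{\tau_i}X_i)_k,\qquad\gamma_{i,k}=\frac{\sin(\omega_k\eta_i)}{\omega_k\eta_i}\in\Big[1-\frac1{24K},1\Big].\tag{10}$$

Let $\Omega_{\mathcal G}=(O_i,\tau_i,s_i,\varepsilon_i)_{i\in\mathcal G}$. We probe $S$ at the level $p$ given by $p_k=g_k+\log(\kappa^2\omega_k^2)$. By Proposition 3(a), $p\le f'$. Define

$$a_k(y)=e^{p_k-y}J_k(S+Z_{p-y}|\Omega_{\mathcal G})\in[0,1].$$

A small $a_k(y)$ means that $S$ is smooth at depth $y$ and frequency $k$.

**Proposition 4.** *The matrix $J(S+Z_{p-y}|\Omega_{\mathcal G})$ is diagonal, with two equal entries for each $k$. Moreover,*
$$a_k(y)^2\sum_{i\in\mathcal G}c_{i,k}(y)\le160\Lambda^3.$$

*Proof.* See Appendix D. ∎

### C. A product inequality for Fisher information

The next inequality transfers smoothness from the difference $S$ to the interference itself. It holds for general vectors in any dimension.

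**Proposition 5.** *Let $(B,\Omega_1)$ be independent of $(A^+,A^-,\Omega_2)$. Assume that $A^\pm$ are bounded and that $B$ is bounded up to an independent Gaussian summand. Put $\Omega=(\Omega_1,\Omega_2)$, $S=A^+-A^-$ and $V^\pm=B+A^\pm$. Let $Z$ be an independent standard Gaussian vector, and*
$$\delta^\pm=\operatorname{tr}J(S+Z|V^\pm,\Omega)-\operatorname{tr}J(S+Z|\Omega).$$
*Then*
$$\sqrt{\operatorname{tr}J(V^++\sqrt2Z|\Omega)}\le\sqrt{\delta^+}+\sqrt{\delta^-}+\frac\pi2\sqrt{\operatorname{tr}\big[J(B+Z|\Omega)\,J(S+Z|\Omega)\big]}.\tag{11}$$

*Proof.* See Appendix E. ∎

The terms $\delta^\pm$ will integrate to the entropy added by the group. The last term is a product, so a smooth $S$ removes a fixed fraction of the room left by the earlier interferers, however small that room is.

To state this, define for a set $\mathcal A$ of interferers

$$H(\mathcal A,f)=h\Big(\sum_{i\in\mathcal A}h_i\mathsf U_{\tau_i}X_i+Z_f\,\Big|\,\tau,O\Big),\qquad\Xi(\mathcal A,f)=\sum_k\big(g_k^*+\log2\pi e\big)-H(\mathcal A,f).$$

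The deficit $\Xi$ does not increase when $\mathcal A$ grows, and $\Xi(\emptyset,f)=\mathrm{vol}(f)$. Call $(k,y)$ *uncovered* if $k$ is active, $0\le y\le\ell_k$, and

$$\sum_{i\in\mathcal G}c_{i,k}(y)<144000\Lambda^3.$$

Let $\mathsf b(\mathcal G,f)$ be the total length, summed over $k$, of the uncovered depths.

**Proposition 6.** *If $\mathcal A$ and $\mathcal G$ are disjoint and do not contain $j$, then*
$$\Xi(\mathcal A\cup\mathcal G,f)\le\tfrac{25}{26}\,\Xi(\mathcal A,f)+\tfrac1{26}\,\Xi(\mathcal A,f')+n\big(\log(K\Delta)+2\big)+2\,\mathsf b(\mathcal G,f).$$

*Proof.* See Appendix F. ∎

### D. Proof of Theorem 2

Let $f^0=0$, and let $f^{a+1}$ be the next floor after $f^a$. By Proposition 3(a),

$$\mathrm{vol}(f^a)\le2^{-a}nL+n\ell_0.$$

Assign each user other than $j$, independently and uniformly, to one of the groups $\mathcal G_1,\dots,\mathcal G_M$. Fix a floor, an active $k$ and $y\le\ell_k$. The sum $\sum_{i\in\mathcal G_m}c_{i,k}(y)$ has independent terms in $[0,1]$. By Proposition 3(b), its mean is at least

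$$\frac1M\Big(\frac{K\theta}{44\Lambda}-1\Big)\ge288000\Lambda^3.$$

By Chernoff's bound, such a sum falls below half its mean with probability at most $e^{-\text{mean}/8}\le1/K$. Since $\ell_k\le L+\ell_0\le2K\ell_0$, we obtain $\mathbb E\,\mathsf b(\mathcal G_m,f^a)\le2n\ell_0$.

Put $\Xi_{m,a}=\mathbb E\,\Xi(\mathcal G_1\cup\dots\cup\mathcal G_m,f^a)$. Proposition 6 gives

$$\Xi_{m+1,a}\le\tfrac{25}{26}\Xi_{m,a}+\tfrac1{26}\Xi_{m,a+1}+n\big(\log(K\Delta)+5\ell_0\big).$$

Induction on $m$, starting from $\Xi_{0,a}=\mathrm{vol}(f^a)$, yields

$$\Xi_{m,a}\le2^{-a}\big(\tfrac{51}{52}\big)^mnL+n\ell_0+mn\big(\log(K\Delta)+5\ell_0\big).$$

The $M$ groups together contain every interferer, and $(51/52)^M\le1/K$. Therefore

$$\Xi(\{i:i\ne j\},0)\le c\,n\Lambda\big(L/K+\log(K\Delta)\big).\tag{12}$$

Now give $O$ to Rx $j$. By independence of the users,

$$I(X_j;Y_j|\tau)\le I(X_j;O_j)+h(Y_j|\tau,O)-H(\{i:i\ne j\},0).$$

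The vector $Y_j-\sum_ih_{ji}\mathsf U_{\tau_i}O_i$ is Gaussian. By (4) and $g^*\ge0$, its real components in coordinate $k$ have variance at most $(K+h_{jj}^2)e^{g_k^*}$. Hence

$$I(X_j;Y_j|\tau)\le I(X_j;O_j)+n\log(K+h_{jj}^2)+\Xi(\{i:i\ne j\},0).$$

Average over $j$, apply (7) and (12), and divide by $2n$. Since $\theta\le cK^{-1}\log^5K$, the result is (5). This proves Theorem 2 and, with Proposition 2, Theorem 1. ∎

## VI. Conclusion

We considered a fully connected band-limited GIC with exactly known gains, stochastic data arrival and a bounded decoding window. Unknown integer offsets leave $K/2$ DoF for almost all gains, whereas unknown real offsets leave $O(\log^5K)$. Thus the symbol synchrony assumed in [1] decides whether alignment can make the DoF grow linearly with the number of users.

Two questions are not settled. First, the constant in Theorem 1 is large, so the bound improves on $K/2$ only for very large $K$. We expect that $\mathrm{DoF}(\mathbb R)=1$ for every $K$, but we have not proved this. Second, the proof uses offsets of unbounded range. It does not cover transmitters whose clocks agree to within a fraction of a symbol.

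## Appendix A: Proof of Proposition 1

Tx $i$ collects batches of $m$ packets. When a batch is complete, it immediately sends a codeword of length $N_i=\lfloor(1-\delta)m/q_i\rfloor$ from a fresh i.i.d. codebook. If the previous codeword is unfinished, the batch is dropped. Idle slots carry i.i.d. symbols with the same law, so the transmitted sequence is i.i.d. given the arrival times.

As $m\to\infty$, a batch takes between $N_i$ and $2m/q_i$ slots to fill, with probability tending to one. So the dropped and late packets form a vanishing fraction. The loss at the end of the session is $o(T)$. The code rate tends to $\lambda_i/(1-\delta)$, and $\delta>0$ is arbitrary.

(a) With integer offsets, Rx $j$ sees the memoryless synchronous channel. In slots where an interferer is off, the receiver adds the missing i.i.d. symbols itself. Hence any rates below the single-letter values $I(X_j;Y_j)$ are supportable. By [11, Theorem 1 and its proof], for almost all gains there are bounded independent scalar inputs, scaled by $\sqrt P$, for which $\sum_jI(X_j;Y_j)$ has pre-log arbitrarily close to $K/2$. The upper bound $K/2$ holds already for $\nu=0$ [6].

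(b) Use Gaussian symbols of variance $P'<P$. A transmitter falls silent rather than exceed its energy limit, which happens with probability $o(1)$ as $T\to\infty$. Rx $j$ resamples its output at the times $u+\nu_j$. Resampling is an isometry of $\ell^2$. The result is therefore $h_{jj}x_{j,u}$ plus independent Gaussian noise, with covariance at most $(1+P'\sum_{i\ne j}h_{ji}^2)I$. Truncating the interpolation to $D'$ taps on each side adds an error of mean square $O(1/D')$, uniformly in $\nu$.

Let $\mathsf s$ be the resulting signal to interference and noise ratio, and fix $\varrho>0$ with $\varrho^2<\mathsf s/(1+\mathsf s)$. For large $m$ and $D'$, the correlation coefficient between the resampled output and $h_{jj}$ times the true codeword exceeds $\varrho$ with high probability. For any other codeword, this has probability $(1-\varrho^2)^{N_j/2+o(N_j)}$. So rates below $-\frac12\log(1-\varrho^2)$ are decodable. Finally, let $\varrho^2\uparrow\mathsf s/(1+\mathsf s)$ and $P'\uparrow P$. ∎

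## Appendix B: Proof of Proposition 2

Take a scheme with parameters $\epsilon$, $D$ and $T=2n+1$, and fix $\tau\in[0,T)^K$. For $1\le t\le T$, let $\nu_i(t)=\tau_i$ if $t>\tau_i$, and $\nu_i(t)=\tau_i-T$ otherwise. Consider the spliced output

$$\tilde y_{j,t}=\sum_ih_{ji}\,x_i(t-\nu_i(t))+z_{j,t},\qquad1\le t\le T.$$

The range of $t$ splits into at most $K+1$ intervals. On each of them, $\tilde y_j$ is the output (3) for one offset vector. For all but $O(KD)$ slots $u$, the window around $u+\tau_j \pmod T$ lies within one interval. Applying the corresponding decoders loses at most $(K+1)\epsilon T+O(KD)$ packets in expectation.

Let $\mathcal W$ denote all arrival times and seeds. Fano's inequality, applied to each packet, gives

$$I(x_j;\tilde y_j|\mathcal W)\ge T\big(\lambda_j-\epsilon'\big),\tag{13}$$

where $\epsilon'\to0$ as $T\to\infty$ and then $\epsilon\to0$, uniformly in $\tau$.

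Next replace $\mathrm{sinc}(v)$ by the periodic kernel $\sin(\pi v)/(T\sin(\pi v/T))$. The arguments $v=t-\nu_i(t)-u$ satisfy $|v|<T$. There the two kernels differ by at most $c/(1+T-|v|)$. Only $O(r)$ pairs $(t,u)$ have $T-|v|\in[r-1,r)$. Thus, with $x$ the stacked inputs,

$$\tilde y_j=(y_j^\circ+z')+(Ex+z''),\qquad\|E\|_F^2=O(\log T).$$

Here $y_j^\circ$ is the noiseless output for the periodic kernel, and $z',z''$ are independent white noises of variance $1/2$. The two brackets are independent given $x$, so

$$I(x_j;\tilde y_j|\mathcal W)\le I(x_j;y_j^\circ+z'|\mathcal W)+I(x;Ex+z''|\mathcal W).$$

Let $\Sigma=\mathbb E\,xx^{\mathsf T}$. Using $\log(1+s^2)\le s$ for each singular value, the last term is at most

$$\tfrac12\log\det(I+2E\Sigma E^{\mathsf T})\le\|E\|_F\sqrt{\operatorname{tr}\Sigma}=O(\sqrt{T\log T}).$$

In the orthonormal real Fourier basis, the periodic kernel fixes the zero frequency and acts as $\mathsf U_{\tau_i}$ on the other $2n$ coordinates. The zero frequency contributes $O(\log T)$. Multiplying the other coordinates by $\sqrt2$ gives (6), with $|X_i|^2\le2PT\le6nP$. The inputs are independent given $\mathcal W$. Sum (13) over $j$, average over $\tau$, and apply the hypothesis for each value of $\mathcal W$. This gives $T\sum_j(\lambda_j-\epsilon')\le2nC+o(T)$. ∎

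## Appendix C: Proof of Proposition 3

By (2), $\partial\mathcal I/\partial g_k=-\frac1K\sum_i\mu_{i,k}$. Also $\mathcal I(g+z)\to0$ as $z\to\infty$. Hence

$$\mathcal I(g)=\sum_k\beta_k(g),\qquad\beta_k(g):=\frac1K\sum_i\int_0^\infty\mu_{i,k}(g+z)\,dz\le e^{g_k^*-g_k},\tag{14}$$

where the inequality is (9). The function

$$\Psi(g)=\int_0^\infty\mathcal I(g+z)\,dz+\frac\theta2\sum_k\ell_kg_k$$

is therefore finite and continuously differentiable, with $\partial_k\Psi=\theta\ell_k/2-\beta_k$. It is coercive on $\{g\ge f\}$. Let $g$ be a minimizer on this set. Then $\beta_k\le\theta\ell_k/2$ for all $k$, with equality for active $k$.

(a) By (8) and (14),
$$\theta\,\mathrm{vol}(f')\le\mathcal I(g)\le\tfrac\theta2\big(\mathrm{vol}(f)+n\ell_0\big).$$
For active $k$, we have $e^{g_k^*-g_k}\ge\theta\ell_k/2\ge1/K$, so $g_k\le f_k'+\log K$. For the other $k$, $g_k=f'_k$.

(b) Let $k$ be active. By (9), the range $z>\ell_k$ contributes at most $e^{-\ell_0}\le\theta\ell_k/4$ to $\beta_k$. So the range $z\le\ell_k$ contributes at least $\theta\ell_k/4$.

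Since $2\ell_k\le4K\ell_0\le2^{\Lambda-1}\ell_0$, some $q\le\Lambda-1$ satisfies $2\ell_k\le2^q\ell_0<4\ell_k$. That term of $w$ gives $w(s)\ge1/(11\Lambda\ell_k)$ for $s\le2\ell_k$. Apply this with $s=y+z$ and multiply the two bounds. ∎

## Appendix D: Proof of Proposition 4

Adding a constant $\tau$ to all $\tau_i$ preserves their joint law and replaces $S$ by $\mathsf U_\tau S$. So the Fisher matrix commutes with every $\mathsf U_\tau$. The frequencies are distinct and positive, and the matrix is symmetric. It is therefore diagonal, and scalar on each complex coordinate.

Fix $k$ and $y$, and write $a=a_k(y)$. Rescale the coordinates so that $Z_{p-y}$ becomes a standard Gaussian vector $Z$. By (10), the observation becomes $\sum_{i\in\mathcal G}S^{(i)}+Z$, where

$$S^{(i)}=\varepsilon_ie^{(y-s_i)/2}\,\Gamma_i\hat X_i,\qquad\Gamma_i=\mathrm{diag}(\gamma_{i,l})_l,\qquad\hat X_{i,l}=e^{-g_l/2}(-\imath\,\mathsf U_{\tau_i}X_i)_l.$$

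*Step 1: Decomposing the score.* Let $u$ be one of the two real unit vectors of coordinate $k$, and put

$$\phi=\mathbb E\Big[\langle u,Z\rangle\,\Big|\,\sum_iS^{(i)}+Z,\ \Omega_{\mathcal G}\Big].$$

Then $\mathbb E\phi=0$ and $\mathbb E\phi^2=a$. Since the Fisher matrix is diagonal, $\mathbb E[\phi Z]=au$. With $\xi_i=(X_i,O_i,\tau_i,s_i,\varepsilon_i)$, define

$$\phi_0(Z)=\mathbb E[\phi|Z],\qquad\phi_i=\mathbb E[\phi|Z,\xi_i]-\phi_0(Z).$$

The $\xi_i$ and $Z$ are independent, so these are orthogonal projections of $\phi$ onto mutually orthogonal subspaces. Hence

$$\mathbb E\phi_0^2+\sum_{i\in\mathcal G}\mathbb E\phi_i^2\le a\le1.\tag{15}$$

Let $v_i(s,\varepsilon)=\mathbb E[\phi_i^2|s_i=s,\varepsilon_i=\varepsilon]$.

*Step 2: A test function.* Fix $i$, $z\ge0$ and $0<|\sigma|\le1/2$. Condition on $\varepsilon_i=\operatorname{sign}\sigma$ and $s_i=y+z-2\log|\sigma|$. Write $v(\sigma)$ for the corresponding value of $v_i$. With $R=\sigma\Gamma_i$, represent

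$$Z=RZ'+(I-R^2)^{1/2}Z'',$$

where $Z',Z''$ are independent standard Gaussian vectors. Then $S^{(i)}+RZ'=R(e^{-z/2}\hat X_i+Z')$. Put

$$r=\langle u,Z'\rangle-\mathbb E\big[\langle u,Z'\rangle\,\big|\,e^{-z/2}\hat X_i+Z',\ O_i,\ \tau_i\big].$$

The joint law of $(r,Z')$ does not depend on $\sigma$. Up to sign, $r$ is the error in estimating $\langle u,e^{-z/2}\hat X_i\rangle$. The rotation by $\omega_k\tau_i$ is uniform, so

$$\mathbb E r^2=\mathbb E[r\langle u,Z'\rangle]=\mu,\qquad\mu:=\mu_{i,k}(g+z).$$

The variable $\phi$ is a function of $(e^{-z/2}\hat X_i+Z',O_i,\tau_i)$, of $Z''$ and of the other users' data. Therefore $\mathbb E[\phi r]=0$. Also $\mathbb E[\phi|Z',Z'',\xi_i]=\phi_0+\phi_i$. By Cauchy–Schwarz,

$$|\mathbb E[\phi_0(Z)\,r]|=|\mathbb E[\phi_i\,r]|\le\sqrt{\mu\,v(\sigma)}.\tag{16}$$

*Step 3: The linear coefficient.* Let $\hat\phi_\alpha$ and $\hat r_\alpha$ be the coefficients of $\phi_0$ and $\mathbb E[r|Z']$ in the orthonormal Hermite basis. By Mehler's formula,

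$$\mathbb E[\phi_0(Z)r]=\sum_\alpha R^\alpha\hat\phi_\alpha\hat r_\alpha,\qquad\sum_\alpha|\hat\phi_\alpha\hat r_\alpha|\le\sqrt\mu,$$

where $R^\alpha$ is the monomial in the diagonal entries of $R$. Consider the polynomial

$$Q(\sigma)=\sum_{|\alpha|\le\Lambda}\sigma^{|\alpha|}\hat\phi_\alpha\hat r_\alpha.$$

Since $\mathbb E[\phi_0Z]=au$, we have $Q'(0)=a\mu$. For $|\alpha|\le\Lambda$, (10) gives $|R^\alpha-\sigma^{|\alpha|}|\le|\alpha|2^{-|\alpha|}/(24K)\le1/K$. For $|\alpha|>\Lambda$, we have $|R^\alpha|\le1/K$. So (16) implies

$$|Q(\sigma)|\le\sqrt\mu\,\big(\sqrt{v(\sigma)}+1/K\big).$$

Every real polynomial of degree at most $\Lambda$ satisfies $Q'(0)^2\le16\Lambda^3\int_{-1/2}^{1/2}Q^2$. To see this, expand $Q(x/2)$ in Legendre polynomials and apply Cauchy–Schwarz, using $\int_{-1}^1P_m^2=(m+\frac12)^{-1}$ and $P_m'(0)^2\le m$. It follows that

$$a^2\mu_{i,k}(g+z)\le32\Lambda^3\Big(\int_{-1/2}^{1/2}v(\sigma)\,d\sigma+K^{-2}\Big).\tag{17}$$

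*Step 4: Summation.* Let $\bar v_i(s)$ be the mean of $v_i(s,\pm1)$. The substitution $|\sigma|=e^{-x/2}$ bounds the integral in (17) by $\int_0^\infty\bar v_i(y+z+x)e^{-x/2}dx$. Since $\ell_0\ge4$, we have $w(s)\le e^{x/4}w(s+x)$. Multiply (17) by $w(y+z)$ and integrate over $z\ge0$. This gives

$$a^2c_{i,k}(y)\le32\Lambda^3\big(4\,\mathbb E\phi_i^2+K^{-2}\big).$$

Sum over $i\in\mathcal G$ and use (15). ∎

## Appendix E: Proof of Proposition 5

Let $N_0,N_1,N_2$ be independent standard Gaussian vectors, and put

$$Y=V^++N_0+N_1=V^-+N_0+(S+N_1).$$

Let $\rho(\cdot)$ be the score function of $Y$ given $\Omega$, and $F=\mathbb E|\rho(Y)|^2$. Let $\psi(\cdot)$ be the score function of $S+Z$ given $\Omega$. It depends on $\Omega$ only through $\Omega_2$. For $0\le\varphi\le\pi/2$, define

$$N(\varphi)=N_1\cos\varphi+N_2\sin\varphi,\qquad C(\varphi)=\mathbb E\big\langle\rho(Y),\psi(S+N(\varphi))\big\rangle.$$

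*The endpoint $\varphi=0$.* The vector $\psi^-=-\mathbb E[N_1|S+N_1,V^-,\Omega]$ is the score of $S+N_1$ given $(V^-,\Omega)$. Its projection onto functions of $(S+N_1,\Omega)$ is $\psi(S+N_1)$, so $\mathbb E|\psi^--\psi(S+N_1)|^2=\delta^-$. Adding $N_0$ to the conditioning does not change $\psi^-$, and it makes $Y$ measurable. Hence $\mathbb E\langle\rho(Y),\psi^-\rangle=-\mathbb E\langle\rho(Y),N_1\rangle=F$. Therefore

$$C(0)\ge F-\sqrt{F\delta^-}.$$

*The endpoint $\varphi=\pi/2$.* In the same way, $\psi^+=-\mathbb E[N_2|S+N_2,V^+,\Omega]$ is at mean square distance $\delta^+$ from $\psi(S+N_2)$. Adding $N_0,N_1$ to the conditioning shows that $\mathbb E\langle\rho(Y),\psi^+\rangle=-\mathbb E\langle\rho(Y),N_2\rangle=0$. Therefore

$$C(\pi/2)\le\sqrt{F\delta^+}.$$

*The derivative.* The vector $N'(\varphi)$ is standard Gaussian and independent of $N(\varphi)$, and $N_1=N(\varphi)\cos\varphi-N'(\varphi)\sin\varphi$. Integration by parts in $N'(\varphi)$ gives

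$$C'(\varphi)=-\sin\varphi\;\mathbb E\operatorname{tr}\big[\nabla\rho(Y)\,\nabla\psi(S+N(\varphi))\big]=-\mathbb E\operatorname{tr}[\nabla\rho(Y)\,G].$$

Here $G$ is obtained by averaging over $N_2$ alone:

$$G=\sin\varphi\;\mathbb E_{N_2}\nabla\psi(S+N(\varphi))=\mathbb E_{N_2}\big[\psi(S+N(\varphi))\,N_2^{\mathsf T}\big].$$

The first expression shows that $G$ is symmetric. The second, with Bessel's inequality for the components of $N_2$, gives

$$\mathbb EG^2=\mathbb EGG^{\mathsf T}\preceq\mathbb E\psi\psi^{\mathsf T}=J(S+Z|\Omega).$$

The matrix $G$ is a function of $(A^+,A^-,\Omega_2,N_1)$, and this tuple is independent of $(B+N_0,\Omega_1)$. Let $\chi$ be the score of $B+N_0$ given $\Omega_1$. A second integration by parts, now in $B+N_0$, gives $C'(\varphi)=\mathbb E\langle\rho(Y),G\chi\rangle$. By independence,

$$|C'(\varphi)|^2\le F\operatorname{tr}\big[\mathbb E\chi\chi^{\mathsf T}\,\mathbb EG^2\big]\le F\operatorname{tr}\big[J(B+Z|\Omega)\,J(S+Z|\Omega)\big].$$

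Integrate over $[0,\pi/2]$, combine with the two endpoint bounds, and divide by $\sqrt F$. ∎

## Appendix F: Proof of Proposition 6

Let $B=\sum_{i\in\mathcal A}h_i\mathsf U_{\tau_i}X_i+Z_f$, $\Omega_1=(O_i,\tau_i)_{i\in\mathcal A}$ and $\Omega_2=\Omega_{\mathcal G}$. Take $A^\pm$ from Section V-B. All quantities below are conditioned on $\Omega=(\Omega_1,\Omega_2)$. The offsets $\tau_i\pm\eta_i$ are uniform and independent of $(s_i,\varepsilon_i)$, so

$$h(V^+)=h(V^-)=H(\mathcal A\cup\mathcal G,f),\qquad h(B)=H(\mathcal A,f).$$

For each $y\ge0$, apply (11) in coordinates where $Z_{p-y}$ is standard. Square it, using $(x_1+x_2+x_3)^2\le3(x_1^2+x_2^2+x_3^2)$, and integrate over $y\in[0,\infty)$. We evaluate the terms with (1).

- The left side equals $-\frac d{dy}h(V^++Z_{p-y+\log2})$. Its integral is $h(V^++Z_{p+\log2})-h(V^+)$.
- We have $\delta^\pm=2\frac d{dy}I(S+Z_{p-y};V^\pm)$. Its integral is at most $2I(A^+,A^-;V^\pm)=2[h(V^\pm)-h(B)]$.
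- By Proposition 4, the trace of the product is $2\sum_ka_k(y)d_k(y)$, where $d_k(y)=e^{p_k-y}J_k(B+Z_{p-y})$. Moreover, $\int_0^\infty\sum_kd_k(y)\,dy=h(B+Z_p)-h(B)$.

Since $3\pi^2/2<15$, we obtain

$$h(V^++Z_{p+\log2})-h(V^+)\le12\,[h(V^+)-h(B)]+15\int_0^\infty\sum_ka_k(y)d_k(y)\,dy.\tag{18}$$

The vector $B$ contains the noise $Z_f$, so $d_k(y)\le\min\{1,e^{p_k-f_k-y}\}$. We split the last integral into three parts.

- If $k$ is not active, then $p_k\le f_k$. If $k$ is active, then $p_k-f_k\le\ell_k$. So the inactive $k$, together with the depths $y>\ell_k$ of the active $k$, contribute at most $n$.
- The uncovered pairs contribute at most $\mathsf b(\mathcal G,f)$.
- For all remaining pairs, Proposition 4 gives $a_k(y)\le1/30$.

The last term of (18) is therefore at most

$$\tfrac12[h(B+Z_p)-h(B)]+15n+15\,\mathsf b(\mathcal G,f).$$

It remains to pass from $p$ to $f'$. Since $f\le f'$ and $p\le f'$, (1) gives

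$$h(B+Z_p)\le H(\mathcal A,f')+n\log2.$$

Since $f'\le g$ and $n!\ge(n/e)^n$,

$$\sum_k(f'_k-p_k)\le n\log(K\Delta)+2\sum_{k=1}^n\log\frac{T}{2k}\le n\big(\log(K\Delta)+3\big).$$

So (1) also gives

$$h(V^++Z_{p+\log2})\ge H(\mathcal A\cup\mathcal G,p)\ge H(\mathcal A\cup\mathcal G,f')-n\big(\log(K\Delta)+3\big).$$

Substitute these bounds in (18) and write the result in terms of $\Xi$:

$$13\,\Xi(\mathcal A\cup\mathcal G,f)\le\tfrac{25}2\Xi(\mathcal A,f)-\tfrac12\Xi(\mathcal A,f')+\Xi(\mathcal A\cup\mathcal G,f')+n\big(\log(K\Delta)+19\big)+15\,\mathsf b(\mathcal G,f).$$

Finally, use $\Xi(\mathcal A\cup\mathcal G,f')\le\Xi(\mathcal A,f')$ and divide by 13. ∎
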